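# Essential Equivalence Is Decidable for Tight Logic Programs with Guarded Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two answer set programs are essentially equivalent if, on every instance, their answer sets are in one-to-one correspondence. We show that this relation is decidable for tight programs without function symbols and aggregates in which each head atom and each negative literal has its variables in one positive body atom. The programs may use choice, disjunction, constants, predicates of any arity and arbitrary joins, and they need share nothing but their input predicates. Recursion is allowed in a stratified base. The proof assigns a finite weighted complex to each program and shows that essential equivalence amounts to isomorphism of reduced forms. It matters that answer sets are counted: for the same class, it is undecidable whether two programs have answer sets on the same instances.

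## 1 Introduction

In answer set programming, a search problem is described by a program with variables, an instance is supplied as a set of facts, and solutions are read off the answer sets. One problem typically has many encodings. They differ in what they guess, in the auxiliary predicates they define, and in how fast they run.

Lierler (2019) calls two encodings *essentially equivalent* if their answer sets are in one-to-one correspondence on every instance. She establishes the relation for particular pairs by chains of rewritings, justified by strong equivalence, shifting and explicit definitions. Each chain has to be found by hand. This raises a question: *for which programs with variables can essential equivalence be decided by an algorithm?*

Other equivalences have been studied at length. Strong equivalence (Lifschitz et al. 2001) is decidable for function-free programs, whereas uniform equivalence is not (Eiter et al. 2005). Conservative extensions (Harrison and Lierler 2016) relate programs with different signatures. Janhunen and Oikarinen (2007) observe that hidden atoms turn the comparison of ground programs into a counting problem, and they restrict hidden atoms to avoid it. Fandinno et al. (2023) verify refactorings of tight programs with a theorem prover, assuming that auxiliary predicates are defined rather than guessed. For the logic of guarded negation, finite satisfiability is decidable (Bárány et al. 2015), as is containment in the associated Datalog (Bárány et al. 2012). These last results do not compare numbers of models.

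We prove that essential equivalence is decidable for tight, function-free, aggregate-free programs with guarded heads and guarded negation. There is no bound on arities or on the number of variables. The two programs may guess unrelated objects, and no correspondence has to be supplied.

The closest results concern homomorphism counts. Lovász (1967) showed that they determine a finite structure. Weighted versions are due to Schrijver (2009) and Cai and Govorov (2021), among others, and a version modulo a prime to Faben and Jerrum (2015). Cai and Young (2025) decide whether two finite sets of tensors agree on all networks. In those settings, constraints can be wired together freely. A program instead guesses on overlapping tuples of different lengths, and its rules fire on every match that an instance happens to contain. We address this with an isomorphism theorem for weighted complexes and with finite covers that preserve counts modulo a prime.

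**Paper Outline.** Section 2 presents examples, the class of programs and the main results. Section 3 translates programs into weighted complexes. Section 4 introduces reduced forms and the decision procedure. The Appendix contains the proofs.

## 2 Programs with Guarded Negation

### 2.1 Running Example and Claims

Consider colouring the edges of a directed graph with two colours so that no transitive triangle is monochromatic. One encoding uses disjunction:

```
red(X,Y) | blue(X,Y) ← edge(X,Y).
← red(X,Y), red(Y,Z), red(X,Z).
← blue(X,Y), blue(Y,Z), blue(X,Z).
```

Another uses choice and an auxiliary predicate:

```
{in(X,Y)} ← edge(X,Y).
closes(X,Z) ← in(X,Y), in(Y,Z), edge(X,Z).
← closes(X,Z), in(X,Z).
← edge(X,Y), edge(Y,Z), edge(X,Z), not in(X,Y), not in(Y,Z), not in(X,Z).
```

These programs are essentially equivalent, and the correspondence is easy to describe. That is not always so. The program

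```
{s(X,Y)} ← edge(X,Y), X≠Y.
{s(Y,X)} ← edge(X,Y), X≠Y.
← s(X,Y), not s(Y,X).
```

is essentially equivalent to the single rule `o(X,Y) | o(Y,X) ← edge(X,Y), X≠Y`, since both make one binary choice for each pair of adjacent vertices. On the instance {edge(a,b), edge(b,a)}, swapping a and b fixes both answer sets of the first program and neither answer set of the second. So no correspondence commutes with renaming objects. Our procedure covers both pairs.

### 2.2 Preliminaries: Guards, Tightness, Answer Sets

A *term* is a variable or an object constant. A *rule* has one of the forms

$$A_1\mid\dots\mid A_k\leftarrow \mathit{Body}\quad(k\ge 0),\qquad\qquad \{A_1\}\leftarrow\mathit{Body}.$$

The $A_i$ are atoms. The body consists of atoms, which form the *positive body*, and of *negative literals* $\mathit{not}\ A$ and $s\ne t$. Equalities do not count as atoms. A rule with $k=0$ is a *denial*. A program is a finite set of rules, and it is *nondisjunctive* if $k\le1$ throughout.

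A *guard* of an atom or literal is an atom of the positive body that contains all its variables. A program has *guarded negation*, or is a *GN program*, if every head atom and every negative literal that contains a variable has a guard. Different literals may have different guards, and the positive body is unrestricted.

Each program has designated *input predicates*, which do not occur in heads. An *instance* is a finite set $I$ of ground input atoms. We write $\Pi(I)$ for $\Pi$ with the facts $I$, and $\#\Pi(I)$ for its number of answer sets. Programs $\Pi,\Pi'$ with the same input predicates are *essentially equivalent* if $\#\Pi(I)=\#\Pi'(I)$ for all $I$. GN rules are safe, so grounding over additional constants changes nothing.

A program is *tight* if the graph with edges from head predicates to positive body predicates is acyclic. It is *stratified* if all its rules are non-choice rules with one head atom and no cycle of dependencies passes through negation. It is *tight above a stratified base* if it is the union of a stratified program and a tight program whose heads contain no predicate of the stratified one.

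We use two standard descriptions of answer sets.

**Support** (Ben-Eliyahu and Dechter 1994; Lee and Lifschitz 2003). For tight $\Pi$, a set $M$ is an answer set of $\Pi(I)$ exactly when its input part is $I$, it satisfies the non-choice rules, and every non-input atom $A\in M$ is *supported*. This means that $A$ is the only true head atom of some ground rule whose body is true.

**Foundedness.** Let $\Delta$ be nondisjunctive and let $J$ be a finite set of ground atoms with input part $J^0$. Obtain $J^{k+1}$ from $J^k$ by adding each atom of $J$ that heads a ground rule with positive body in $J^k$ and negative literals true in $J$. Call $J$ *founded* if $J=\bigcup_k J^k$. By the definition of the reduct, $J$ is an answer set of $\Delta(J^0)$ exactly when it is founded and satisfies the non-choice rules.

### 2.3 Deciding Essential Equivalence

The main theorem compares two tight programs on top of a common part, which may be recursive.

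**Theorem 1.** *Let $\Delta$ be a nondisjunctive GN program. Let $\Pi,\Pi'$ be tight GN programs whose input predicates are the input and non-input predicates of $\Delta$. It is decidable, in elementary time, whether $\#\Pi(J)=\#\Pi'(J)$ for every instance $I$ and every answer set $J$ of $\Delta(I)$.*

When $\Delta$ has no rules, this is essential equivalence of $\Pi$ and $\Pi'$.

**Corollary 1.** *For two GN programs that are each tight above a stratified base, it is decidable*

1. *whether they are essentially equivalent;*
2. *whether, on every instance, there is a one-to-one correspondence that preserves the atoms of given output predicates;*
3. *whether one is a conservative extension of the other on every instance, that is, whether dropping its additional predicates is such a correspondence.*

Standard tiling arguments, as in Grädel (1999), mark the limits of this result.

**Theorem 2.**

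1. *It is undecidable whether two tight GN programs have answer sets on the same instances.*
2. *Essential equivalence of tight GN programs becomes undecidable if one inequality may be unguarded, or if denials may contain aggregates $2\le\#\mathit{count}\{Y:p(X,Y)\}$.*

## 3 From Programs to Weighted Complexes

Fix $\Delta,\Pi,\Pi'$ as in Theorem 1. Let $C$ be their set of object constants. Let $r\ge1$ bound their arities and the number of variables in each rule. Write $[j]=\{1,\dots,j\}$.

### 3.1 Complexes and Targets

A *complex* $K$ consists of disjoint finite sets $K_0,\dots,K_r$. The elements of $K_j$ are the cells of *level* $j$, or *$j$-cells*. Each $j$-cell $c$ has a *face* $c|S\in K_{|S|}$ for every $S\subseteq[j]$. Faces behave like subtuples: $c|[j]=c$, and $(c|S)|S'=c|S''$, where $S''$ consists of the elements of $S$ whose ranks lie in $S'$. The *vertices* of $c$ are its faces $c|\{i\}$. We write $K_{\le j}$ for the cells of level at most $j$.

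A complex is *proper* if the $j$ vertices of each $j$-cell are distinct. It is *simple* if, in addition, it has exactly one $0$-cell and each cell is determined by its set of vertices. In a simple complex we also use "cell" for that set.

A *map* of complexes preserves levels and faces. A map $\pi:L\to K$ is *open* if, whenever $\pi(c)=d|S$, there is a cell $d'$ with $\pi(d')=d$ and $d'|S=c$.

For a finite set $\sigma$ of predicates, let $\mathrm{At}(\sigma)$ be the complex whose $j$-cells are the sets of $\sigma$-atoms with arguments in $C\sqcup[j]$. We call the elements of $[j]$ *positions*. The face at $S$ keeps the atoms over $C\sqcup S$ and renumbers the positions. Let $V$ be this complex for the predicates of $\Delta$.

A *labelled* complex is a complex with a map to $V$. Maps between labelled complexes are required to preserve labels. An *expansion* of a labelled complex $K$ is a map $\alpha:K\to\mathrm{At}(\sigma)$, for a larger set of predicates $\sigma$, that agrees with the labels on the predicates of $\Delta$.

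If $K$ is simple, replacing positions by vertices turns $\alpha$ into a set $M_\alpha$ of ground atoms over $C\sqcup K_1$. This is a bijection between expansions and sets of atoms that agree with the labels and *lie on cells*, meaning that the vertices of each atom form a cell.

For a finite set $J$ of ground atoms over the predicates of $\Delta$, order its objects outside $C$. The increasing tuples of length at most $r$, labelled by the atoms of $J$, form a simple complex $K(J)$.

A *target* is a labelled complex $T$ with an integer weight $w(x)$ on each cell. For a labelled complex $K$, put

$$Z_T(K)=\sum_{f:K\to T}\ \prod_{c\in K}w(f(c)).$$

### 3.2 Local Properties

*Local properties* of cells, relative to an expansion $\alpha$, each concern cells of one level. They are built from the tests "$A\in\alpha(c)$" by Boolean connectives and two further constructions:

- "$c|S$ has property $Q$";
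- $\Diamond_SQ$, which says "some cell $d$ with $d|S=c$ has property $Q$".

**Lemma 1.**

(a) *If $\pi:L\to K$ is open, a local property holds at $c$ under $\alpha\pi$ exactly when it holds at $\pi(c)$ under $\alpha$.*

(b) *Given $\sigma$ and local properties $P_0,\dots,P_r$, one can compute a target $T$ such that, for all $K$, $Z_T(K)$ is the number of expansions of $K$ in which every $j$-cell has $P_j$, for every $j$.*

Part (b) uses the negative weights of Van den Broeck et al. (2014).

### 3.3 Rule Bodies as Local Properties

A *query* of level $j$ is a finite set $\Gamma$ of conditions whose terms are variables, constants in $C$ and positions in $[j]$. A *condition* is one of the following:

- an atom or an equality;
- a negative literal all of whose terms are in $C$;
- the conjunction of an atom $A$ with a negative literal whose variables and positions all occur in $A$.

Let $c$ be a $j$-cell of a simple complex with expansion $\alpha$. A *match* of $\Gamma$ at $c$ assigns vertices or constants to the variables so that all conditions hold in $M_\alpha$, where position $i$ denotes $c|\{i\}$. Its *vertex set* consists of the vertices denoted by terms occurring in $\Gamma$.

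We define a local property $[\Gamma]$ by recursion on the number of variables, and then on the number of conditions.

1. If $\Gamma$ has no variables, $[\Gamma]$ says that its conditions hold in $\alpha(c)$. Distinct positions and constants count as unequal.
2. Otherwise, group the conditions into components connected by shared variables. If there are several, $[\Gamma]$ is the conjunction of their properties.
3. Otherwise, let $S$ be the set of positions in $\Gamma$. Then $[\Gamma]$ holds at $c$ if some cell $d$ with $d|S'=c|S$ has $[\Gamma']$. Here $\Gamma'$ arises by renaming $S$ to $S'$ in increasing order and then replacing some variable by a constant or a position of $d$.

The truth of $[\Gamma]$ depends only on the face spanned by the positions in $\Gamma$.

This property can miss matches. In the running example, it misses a red triangle formed by three $2$-cells if no $3$-cell fills it. Call a set of vertices in a simple complex an *obstruction* if it is

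- a set of at least three vertices that is not a cell, although all its proper subsets are; or
- an induced cycle of length at least four in the graph of $2$-cells.

**Lemma 2.** *In a simple complex, if $[\Gamma]$ holds at $c$, then $\Gamma$ has a match at $c$. Conversely, if $\Gamma$ has a match at $c$ whose vertex set contains no obstruction, then $[\Gamma]$ holds at $c$.*

The programs give three kinds of queries. In each, a negative literal is paired with its guard, and every match has at most $r$ vertices. Let $A$ be an atom over constants and positions.

- A *violation query* consists of the body of a non-choice rule of $\Pi$ and the negations of its head atoms.
- A *support query* for $A$ comes from a rule of $\Pi$ with one head atom instantiated to $A$. It consists of the body and, for each other head atom, either its negation or, if it has the same predicate, equalities identifying it with $A$.
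- A *derivation query* for $A$ comes from a rule of $\Delta$ with its head instantiated to $A$. It consists of the body and a copy $B^\circ$ of each positive body atom $B$. The new predicates $q^\circ$ mean "already derived".

Let $P_j$ say that every non-input atom $A$ of $\Pi$ in $\alpha(c)$ has a support query $\Gamma$ such that $[\Gamma]$ holds. For $j=0$, require also that $[\Gamma]$ fails for every violation query. The *target of $\Pi$* is the target that Lemma 1(b) gives for these properties.

Foundedness also extends to labelled complexes. Start with $A^\circ$ for each input atom $A$ of $\Delta$ in each label. In each round, add $A^\circ$ at $c$ whenever $A$ is in the label of $c$ and $[\Gamma]$ holds at $c$ for a derivation query $\Gamma$ of $A$. Each round yields an expansion. The complex is *founded* if every atom of every label is eventually derived.

**Lemma 3.** *If $K$ is founded and $L\to K$ is open, then $L$ is founded. Images of founded complexes and unions of founded subcomplexes are founded.*

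### 3.4 Counting Modulo a Prime

A proper complex need not describe an instance, since several cells may have the same vertices. Even a simple complex may have matches that local properties miss. Passing to a cover removes both defects.

Covers that remove unwanted matches are known (Bárány et al. 2014). Our construction adapts the valuation method of Hodkinson and Otto (2003) and its iteration by Hubička et al. (2022). We need the additional property that a $p$-group acts transitively on each fibre.

**Lemma 4.** *Let $K$ be proper with one $0$-cell, and let $p>\max(r,|K|)$ be prime. There are simple complexes $L_0,\dots,L_m$ and surjective maps $L_m\to\dots\to L_0\to K$ such that*

(a) *for each $i$, the fibres of $L_i\to K$ are the orbits of a finite $p$-group acting on $L_i$ by automorphisms;*

(b) *every set of at most $r$ vertices of $L_m$ has, in some $L_i$, an image containing no obstruction.*

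**Proposition 1.** *Let $T$ be the target of $\Pi$.*

(a) *For every instance $J$ of $\Pi$, we have $Z_T(K(J))=\#\Pi(J)$. If $J$ is founded, so is $K(J)$.*

(b) *For every proper founded $K$ with one $0$-cell and every sufficiently large prime $p$, there is a founded $J$ with $\#\Pi(J)\equiv Z_T(K)\pmod p$. The same $J$ works for $\Pi'$ and its target.*

## 4 Reduced Forms

In this section $V$ may be any complex, except where foundedness is mentioned. For $g:K_{\le j}\to T$, put

$$Z_T(K\mid g)=\sum_{f:K\to T\text{ extending }g}\ \ \prod_{c\notin K_{\le j}}w(f(c)).$$

Two cells of the same level are *parallel* if they have the same label and the same faces at all lower levels. Let $x\neq y$ be parallel $j$-cells of $T$. A *separator* for them is a labelled complex $K$ with maps $g,g':K_{\le j}\to T$ such that

- $g$ and $g'$ differ at just one cell, where their values are $x$ and $y$; and
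- $Z_T(K\mid g)\ne Z_T(K\mid g')$.

If there is no separator, $x$ and $y$ are *twins*. A target is *separated* if it has no zero weight and any two distinct parallel cells have a separator in which $K$ is proper.

The next result is the core of the argument. It combines homomorphism counting modulo a prime with Ramsey's theorem, which makes a map uniform as in Bodirsky et al. (2013).

**Proposition 2.** *Let $T,T'$ be separated targets with $Z_T(K)=Z_{T'}(K)$ for all proper $K$. Then there is an isomorphism $T\to T'$ preserving labels and weights. If $T$ and $T'$ are founded, equality for all proper founded $K$ suffices.*

**Proposition 3.** *It is decidable whether two distinct parallel cells of a target are twins. If they are not, they have a proper separator.*

Consider three operations on targets. Deleting a cell also deletes every cell of which it is a face.

- **(R1)** Delete a cell of weight zero.
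- **(R2)** For twins $x,y$, add $w(y)$ to $w(x)$ and delete $y$.
- **(R3)** Restrict the target to its largest founded subcomplex.

A *reduced form* is obtained by applying these operations until none removes a cell.

**Theorem 3.** *For programs as in Theorem 1, $\#\Pi(J)=\#\Pi'(J)$ holds for all founded $J$ if and only if reduced forms of their targets are isomorphic.*

The decision procedure adds the non-choice rules of $\Delta$ to both programs as denials, computes the two targets, reduces them, and tests isomorphism.

## 5 Conclusions

For tight GN programs, essential equivalence on all instances reduces to an isomorphism test between two finite objects. The test succeeds even when no correspondence between answer sets is invariant under renaming. It also decides conservative extension and equivalence with respect to outputs, and it tolerates recursion in a stratified base.

Counting aggregates, which occur in Lierler's planning example, cannot be admitted without further restrictions, by Theorem 2. We leave open the case of recursion that depends on hidden guesses, and the exact complexity. The procedure is not practical as it stands.

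## Appendix: Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Part (a) follows by induction on the property. Openness handles $\Diamond$.

For (b), a *state* of level $j$ consists of a $j$-cell of $\mathrm{At}(\sigma)$, a truth value for each level-$j$ subproperty of $P_0,\dots,P_r$, and a set of *marked* properties among the true ones of the form $\Diamond_SQ$. A $j$-cell of $T$ is a family $(s_S)_{S\subseteq[j]}$ of states, with $s_S$ of level $|S|$. Faces are subfamilies. We require the following of the family and of each of its faces.

- The atom sets are the faces of the atom set of the top state $s_{[j]}$.
- The top state gives atomic, Boolean and face properties the values dictated by the family, and makes $P_j$ true.
- If the top state makes $Q$ true, each subproperty $\Diamond_SQ$ is true and unmarked in $s_S$.

The label is read from the top atom set. The weight is $(-1)^k$, where $k$ is the number of marks in the top state.

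A map $K\to T$ assigns states to the cells of $K$ subject to these requirements. Fix the atoms and truth values, and sum over the marks. A $\Diamond$-property with a witness must be true and unmarked, and contributes the factor $1$. One without a witness contributes $1$ if declared false, and $1-1=0$ if declared true. By induction on subproperties, only the correct truth values survive. So an expansion contributes $1$ if it satisfies the $P_j$, and $0$ otherwise. ∎

**Proof of Lemma 2.** The first claim follows directly by induction on the definition of $[\Gamma]$. For the converse, the same induction leaves only case 3.

Let $F$ be the set of vertices of $c|S$. If a variable has its value in $F\cup C$, take $d=c|S$ and substitute that value.

Otherwise let $W$ be the set of values of the variables. The vertices of each true condition form a cell. Since $\Gamma$ has one component, each condition contains a variable. Hence $W$ is connected, and every vertex of the clique $F$ has a neighbour in $W$.

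The graph on $F\cup W$ is chordal, so it is the intersection graph of subtrees of a tree (Gavril 1974). The union of the subtrees for $W$ is a subtree. It meets all the subtrees for $F$, and these meet one another. Pairwise intersecting subtrees have a common node, so some $v\in W$ is adjacent to all of $F$.

Every clique in $F\cup W$ is a cell, since a minimal clique that is not a cell would be an obstruction. Let $d$ be the cell $F\cup\{v\}$. By simplicity, $c|S$ is a face of $d$. Substitute the position of $v$ for a variable with value $v$, and apply the induction hypothesis. ∎

**Proof of Lemma 3.** For open maps, apply Lemma 1(a) in each round. For a derivation query, $[\Gamma]$ is built from tests on labels and unnegated atoms $A^\circ$ by conjunction, disjunction, faces and $\Diamond$. By induction on rounds, every label-preserving map therefore carries derived atoms to derived atoms. Apply this to surjections and inclusions. ∎

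**Proof of Lemma 4.** *The complex $L_0$.* Give the cells of $K$ distinct numbers $\nu(c)\in\mathbb F_p$. Let $c$ have vertices $v_1,\dots,v_j$. The cells above $c$ are tuples $(c;a_1,\dots,a_j)$, where $a_i$ assigns a residue to each set $U\subseteq K_1$ with $v_i\in U$ and $|U|\ge2$. They must satisfy

$$\sum_{i\in S}a_i(\{v_l:l\in S\})=\nu(c|S)\qquad(S\subseteq[j],\ |S|\ge2).$$

Faces are given by restriction. These equations have disjoint sets of unknowns, so they are solvable. For $j\ge2$, the equation for $S=[j]$ recovers $c$ from the vertex set of the lift. Thus $L_0$ is simple.

The families $(t_{v,U})$ with $\sum_{v\in U}t_{v,U}=0$ for all $U$ form a $p$-group acting by translation. The difference of two lifts of $c$ extends to such a family. Indeed, for $U$ inside $c$ it already sums to zero, and otherwise the sum can be corrected at a vertex outside $c$. This proves (a) for $L_0$.

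*From $L_i$ to $L_{i+1}$.* A *listing* is a tuple $o=(u_1,\dots,u_k)$, with $k\le r$, that enumerates an obstruction of $L_i$. Cycles must be enumerated in cyclic order. Attach an unknown $z_h\in\mathbb F_p$ to $u_h$, and impose one equation for each $l\in[k]$:

$$z_{l+1}-z_l=1\quad\text{for a cycle (indices modulo }k),$$

$$\sum_{h=1}^k(l-h)z_h=l^2\quad\text{for the other kind}.$$

The unknowns of each equation lie on a cell. Both systems are unsolvable. Summing the first gives $0=k$. A solution of the second would give a monic quadratic in $l$ with $k\ge3$ distinct roots.

Let $H_o$ be the solution space of the homogeneous system. For a cell $c$, consider the assignments to the unknowns on $c$ that satisfy every equation whose unknowns all lie on $c$. We claim that they form one nonempty $H_o$-orbit.

For a cycle, $H_o$ consists of the constant vectors, and $c$ meets the cycle in at most a vertex or an edge. The claim follows.

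For the other kind, $H_o$ is defined by $\sum z_h=\sum hz_h=0$, so any $k-2$ coordinates can be prescribed. If $c$ carries at most $k-2$ unknowns, no equation applies. If it carries $k-1$, exactly one equation applies, and any $k-2$ of these unknowns determine the last. The claim follows again.

The cells of $L_{i+1}$ are the tuples $(c;a_1,\dots,a_j)$, where $c\in L_i$ and $a_h$ gives a residue for each listing containing the $h$-th vertex of $c$. They must satisfy all equations whose unknowns lie on $c$. This complex is simple, and the orbits of $H=\prod_oH_o$ are its fibres over $L_i$. The $p$-group $G$ of $L_i$ permutes the listings, so it acts on $L_{i+1}$ and normalizes $H$. The $p$-group $H\rtimes G$ gives (a).

*Property (b).* Take $m=r^2+2^r+1$ and a set $U$ of at most $r$ vertices of $L_m$. For each $i$, record the pairs in $U$ with equal images in $L_i$ and the subsets of $U$ whose images are cells. Both records can only grow as $i$ decreases. So neither changes in some step from $L_{i+1}$ to $L_i$.

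In that step, the image of $U$ in $L_{i+1}$ projects bijectively onto its image in $L_i$, and every cell in the latter lifts to a cell in the former. If the latter contained an obstruction, the residues on the lifted vertices would solve its entire system. This is impossible. ∎

**Proof of Proposition 1.** (a) In $K(J)$, every set of at most $r$ vertices is a cell. By Lemma 2, each query $\Gamma$ from the programs has a match at $c$ exactly when $[\Gamma]$ holds there. Thus the $P_j$ express the description of answer sets by support, and the rounds of derivation compute the sets $J^k$.

(b) Take $\pi:L_m\to K$ and its group $G$ from Lemma 4. Pull the labels back to each $L_i$, and let $J$ be the set of atoms described by $L_m$. Every $L_i\to K$ is open: lift a cell, then use the group to move one of its faces to the prescribed lift.

We claim that, for every expansion $\alpha$ of $K$, a query $\Gamma$ from the programs has a match at $c$ in $M_{\alpha\pi}$ exactly when $[\Gamma]$ holds at $\pi(c)$.

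From right to left, use Lemmas 1(a) and 2. Conversely, a match projects to a match in every $L_i$. This is because the vertices of each condition form a cell, on which the projection is injective and preserves both true and false atoms. By Lemma 4(b), one of these matches has no obstruction. Lemmas 2 and 1(a) then give the claim.

Applying the claim in each round of derivation shows that $J$ is founded.

Every atom in an answer set of $\Pi(J)$ lies on a cell. This follows by induction along the acyclic dependency graph, since the vertices of a supported atom occur in its guard. Hence answer sets come from expansions of $L_m$, and those fixed by $G$ have the form $M_{\alpha\pi}$ for a unique expansion $\alpha$ of $K$. By the claim, $M_{\alpha\pi}$ is an answer set exactly when $\alpha$ satisfies the $P_j$. So $G$ fixes exactly $Z_T(K)$ answer sets. It permutes the others in orbits of size divisible by $p$. ∎

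### A.2 Proofs for Section 4

We first check that (R1) and (R2) preserve $Z_T$ on all complexes. For (R1) this is immediate. For (R2), let the twins have level $j$, and write

$$Z_T(K)=\sum_{g:K_{\le j}\to T}Z_T(K\mid g)\prod_{c\in K_{\le j}}w(g(c)).$$

Replacing the value $y$ by $x$, one cell at a time, leaves $Z_T(K\mid g)$ unchanged. Grouping terms by the resulting map gives $x$ the weight $w(x)+w(y)$. Extensions of a map that avoids $y$ also avoid every cell with face $y$, as required.

By Lemma 3, (R3) is well defined and preserves $Z_T$ on founded complexes.

**Proof of Proposition 2.** Fix proper separators for all pairs of distinct parallel cells of $T$ and of $T'$. Choose a prime $p$ larger than $|T|$, than $|T'|$, than twice the absolute value of every weight, and than the absolute difference of the two values of every chosen separator. Let $\bar w(x)\in[p-1]$ be the residue of $w(x)$.

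Choose $m\ge r$ at least as large as the number of vertices of every chosen separator, and large enough for Step 4. Let $\Omega$ be the complex of tuples of distinct elements of $[m]$. Every complex labelled in $V\times\Omega$ is proper.

*Step 1: replacing weights by copies.* Let $\tilde T$ have as $j$-cells the triples $(x,n,u)$, where

$$x\in T_j,\qquad n=(n_S)_{S\subseteq[j]}\text{ with }1\le n_S\le\bar w(x|S),\qquad u\in\Omega_j .$$

Faces are given by restriction. The label in $V\times\Omega$ consists of the label of $x$ and the tuple $u$. All weights are $1$. Define $\tilde T'$ likewise.

For $K$ labelled in $V\times\Omega$, a map $K\to\tilde T$ amounts to a map $f:K\to T$ together with a number in $[\bar w(f(c))]$ for each cell $c$. Therefore

$$Z_{\tilde T}(K)\equiv Z_T(K)\pmod p.\tag{1}$$

Similarly, $Z_{\tilde T}(K\mid\tilde g)$ depends on $\tilde g$ only through its projection $g$ to $T$, and it is congruent to $Z_T(K\mid g)$.

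*Step 2: twins and automorphisms.* Distinct parallel cells of $\tilde T$ are twins exactly when their first components agree. Sufficiency follows from Step 1.

For necessity, let $(x,n,u)$ and $(y,n',u)$ be parallel, with $x\ne y$. Then $x,y$ are parallel. Take their separator $(K,g,g')$, with $g,g'$ differing at $c$. Number the vertices of $K$ injectively in $[m]$ so that $c$ receives $u$. The faces of $c$ are pairwise distinct because $K$ is proper. We may therefore give them the copy numbers prescribed by $n$ or by $n'$, and give all other cells the number $1$. This yields lifts of $g,g'$ that differ only at $c$. Their values differ modulo $p$, so they form a separator.

Thus each class of parallel cells in $\tilde T$ splits into fewer than $p$ classes of twins, and the class of $(x,n,u)$ has size $\bar w(x)<p$. Consider an automorphism whose $p$-th power is the identity and which fixes all levels below $j$. It preserves each class of parallel $j$-cells. Its orbits have size $1$ or $p$, so it fixes each class of twins, and then each member. By induction it is the identity. By Cauchy's theorem, $p$ does not divide $|\mathrm{Aut}(\tilde T)|$. The same holds for $\tilde T'$.

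*Step 3: $\tilde T$ and $\tilde T'$ are isomorphic.* Consider quotients of $\tilde T$ by equivalence relations that respect levels, labels and faces. They are proper. If $T$ is founded, they are founded by Lemma 3, because $\tilde T\to T$ is open: any lift of a face extends by filling out $u$ and using the copy number $1$ elsewhere.

By the hypothesis and (1), each such quotient $K$ has the same number of maps to $\tilde T$ as to $\tilde T'$, modulo $p$. Every map factors uniquely as a quotient followed by an injection. By induction on $|K|$, the numbers of injective maps also agree modulo $p$.

For $K=\tilde T$, the first of these numbers is $|\mathrm{Aut}(\tilde T)|$, which is nonzero modulo $p$. So $\tilde T$ embeds in $\tilde T'$. By symmetry and finiteness, there is an isomorphism $\theta:\tilde T\to\tilde T'$.

*Step 4: descending to $T$.* Let $\mathbf 1$ denote the family of copy numbers all equal to $1$. For $u\in\Omega_j$, let $\varphi_u(x)$ be the first component of $\theta(x,\mathbf 1,u)$. The functions $\varphi_u:T_j\to T'_j$ preserve labels and satisfy

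$$\varphi_u(x)|S=\varphi_{u|S}(x|S).$$

Since $\theta$ preserves the sizes of twin classes, they preserve $\bar w$. By the choice of $p$, they preserve $w$.

The number of functions $T_j\to T'_j$ does not depend on $m$. By Ramsey's theorem, for large $m$ there is an $r$-element subset of $[m]$ on whose increasing tuples $\varphi_u$ depends only on the length of $u$. These functions form a map $\varphi:T\to T'$ preserving labels and weights.

Suppose $\varphi(x)=\varphi(y)$ with $x\ne y$ of least level. Then $x,y$ are parallel. For an increasing tuple $u$ in the chosen subset, $(x,\mathbf 1,u)$ and $(y,\mathbf 1,u)$ are parallel and are not twins. Their images under $\theta$ are parallel and have the same first component, so they are twins. This is a contradiction.

Hence $\varphi$ is injective. By symmetry $|T|=|T'|$, so $\varphi$ is an isomorphism. ∎

**Proof of Proposition 3.** We use downward induction on the level $j$ of the cells $x,y$, simultaneously for all $V$ and $T$. The idea is to move the levels up to $j$ into the labels.

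Let $B$ be $T_{\le j}$ with a new cell $*$ parallel to $x$. For $z\in\{x,y\}$, let $\beta_z:B\to T$ send $*$ to $z$ and fix the other cells.

Define a complex $V^*$ with $V^*_{\le j}=B$. For $l>j$, its $l$-cells are the pairs $(v,b)$, where $v\in V_l$ and $b=(b_S)_{S\subseteq[l],\,|S|\le j}$ is a family of cells of $B$, compatible with faces, in which $b_S$ has label $v|S$. The face at $S$ is $b_S$ if $|S|\le j$, and the restriction of the pair otherwise. A complex labelled in $V^*$ amounts to a complex $K$ labelled in $V$ together with a map $b:K_{\le j}\to B$.

Define a target $T^z$ over $V^*$. Up to level $j$ it is $B$, labelled by the identity, with weights $1$. Its higher cells are the pairs $(t,b)$ with $t\in T$ and $\beta_z(b_S)=t|S$ whenever $|S|\le j$. Such a pair has weight $w(t)$, and its label consists of the label of $t$ and the family $b$. Then

$$Z_{T^z}(K,b)=Z_T(K\mid\beta_zb).\tag{2}$$

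The targets $T^x,T^y$ have no zero weights and no distinct parallel cells up to level $j$. By the induction hypothesis, we can apply (R1) and (R2) to them exhaustively, and the results are separated. For $j=r$ no hypothesis is needed.

If the results are isomorphic, (2) shows that $x,y$ are twins. Otherwise, Proposition 2 gives a proper $(K,b)$ with $Z_T(K\mid\beta_xb)\ne Z_T(K\mid\beta_yb)$. Change the values on $b^{-1}(*)$ from $x$ to $y$ one at a time. One of these changes gives a proper separator. ∎

**Proof of Theorem 3.** Reduction preserves $Z_T$ on founded complexes. So isomorphic reduced forms give equal counts, by Proposition 1(a).

Conversely, suppose that the counts agree on all founded $J$. Let $T,T'$ be the two targets, and let $K$ be proper and founded with one $0$-cell. By Proposition 1(b), every large prime divides $Z_T(K)-Z_{T'}(K)$, so this integer is zero.

An arbitrary proper founded complex is the disjoint union of its parts above the $0$-cells. Their inclusions are open, so they are founded. Both functions multiply over these parts, and thus agree on all proper founded complexes. Reduced forms are founded by (R3), and separated by (R1), (R2) and Proposition 3. Proposition 2 applies. ∎

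### A.3 Proofs for Section 2

**Proof of Theorem 1.** Add to both $\Pi$ and $\Pi'$ the denials of $\Delta$, and the denial $\leftarrow\mathit{Body},\mathit{not}\ A$ for each rule $A\leftarrow\mathit{Body}$ of $\Delta$. The programs remain tight GN programs. On a founded $J$ that is an answer set of $\Delta(J^0)$, their counts are unchanged. On every other founded $J$, both counts are zero. So Theorem 3 answers the question.

Reduced forms are computable: (R2) by Proposition 3, and (R3) by testing all subcomplexes.

The initial targets have elementary size. If $s\ge2$ bounds $|V|+|T|$, a twin test constructs complexes of size $s^{O(2^r)}$. Reduction makes $O(s^3)$ such tests, and their recursion has depth at most $r+1$. Testing isomorphism by brute force keeps the total time elementary. The covers and the Ramsey argument occur only in the correctness proof. ∎

**Proof of Corollary 1.** For (1), rename the non-input predicates apart and let $\Delta$ be the union of the two bases. It has exactly one answer set $J$ on each instance. By the splitting theorem (Lifschitz and Turner 1994), each program has as many answer sets as its tight part has on $J$. Apply Theorem 1.

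For (2), introduce an input copy $q'$ of each output predicate $q$. Add the guarded denials $\leftarrow q(\bar X),\mathit{not}\ q'(\bar X)$ and $\leftarrow q'(\bar X),\mathit{not}\ q(\bar X)$ to both programs. They now count answer sets with a prescribed output, so (1) applies.

Part (3) is the case of (2) in which the outputs are all non-input predicates of the program with the smaller signature. ∎

**Proof of Theorem 2.** Domino systems with a periodic tiling cannot be recursively separated from those with no tiling of $\mathbb N^2$ (Gurevich and Koryakov 1972). For a system with tiles $1,\dots,k$, take input predicates $d,h,v,t_1,\dots,t_k$. Let $\Pi_0$ consist of

```
some ← d(X).              ← not some.
hasH(X) ← h(X,Y), d(Y).   ← d(X), not hasH(X).
hasV(X) ← v(X,Y), d(Y).   ← d(X), not hasV(X).
← d(X), not t1(X), ..., not tk(X).
```

together with denials forbidding incompatible tiles along $h$ and $v$. Let $\mathit{Sq}$ abbreviate $h(X,Y),v(Y,U),v(X,Z),h(Z,W)$. Call an instance a *grid* if $\Pi_0$ has an answer set on it and every match of $\mathit{Sq}$ has $U=W$.

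A periodic tiling gives a grid on a torus. Conversely, a grid gives a tiling of $\mathbb N^2$: choose an $h$-path and a $v$-path in $d$ from one element, and complete the squares one at a time. Hence the existence of a grid is undecidable.

For (1), extend $\Pi_0$ by

$$\{m(U)\}\leftarrow v(Y,U),\qquad \mathit{bad}\leftarrow\mathit{Sq},\,m(U),\,\mathit{not}\ m(W),\qquad\leftarrow\mathit{not}\ \mathit{bad}.$$

This tight GN program has an answer set exactly when $\Pi_0$ has one and the instance is not a grid. So the two programs have answer sets on the same instances exactly when no grid exists.

For (2), the program $\Pi_0\cup\{\leftarrow\mathit{Sq},U\ne W\}$ is essentially equivalent to the denial with empty body exactly when no grid exists.

With aggregates, extend $\Pi_0$ instead by

```
sq(X) ← h(X,Y), v(Y,U), v(X,Z), h(Z,U).
← d(X), not sq(X).
← d(X), 2 ≤ #count{Y : h(X,Y)}.
← d(X), 2 ≤ #count{Y : v(X,Y)}.
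```

These rules make $h$ and $v$ commuting functions on $d$. A periodic tiling therefore yields an instance with an answer set, and any such instance yields a tiling of $\mathbb N^2$. Compare again with the denial with empty body. ∎

## References

- Bárány, V., Gottlob, G. and Otto, M. 2014. Querying the guarded fragment. *Logical Methods in Computer Science* 10(2).
- Bárány, V., ten Cate, B. and Otto, M. 2012. Queries with guarded negation. *PVLDB* 5(11).
- Bárány, V., ten Cate, B. and Segoufin, L. 2015. Guarded negation. *Journal of the ACM* 62(3).
- Ben-Eliyahu, R. and Dechter, R. 1994. Propositional semantics for disjunctive logic programs. *Annals of Mathematics and Artificial Intelligence* 12.
- Bodirsky, M., Pinsker, M. and Tsankov, T. 2013. Decidability of definability. *Journal of Symbolic Logic* 78(4).
- Cai, J.-Y. and Govorov, A. 2021. On a theorem of Lovász that hom(·,H) determines the isomorphism type of H. *ACM Transactions on Computation Theory* 13(2).
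- Cai, J.-Y. and Young, B. 2025. Vanishing signatures, orbit closure, and the converse of the Holant theorem. arXiv:2509.10991.
- Eiter, T., Fink, M., Tompits, H. and Woltran, S. 2005. Strong and uniform equivalence in answer-set programming: characterizations and complexity results for the non-ground case. *AAAI*.
- Faben, J. and Jerrum, M. 2015. The complexity of parity graph homomorphism: an initial investigation. *Theory of Computing* 11.
- Fandinno, J., Hansen, Z., Lierler, Y., Lifschitz, V. and Temple, N. 2023. External behavior of a logic program and verification of refactoring. *TPLP* 23(4).
- Gavril, F. 1974. The intersection graphs of subtrees in trees are exactly the chordal graphs. *Journal of Combinatorial Theory B* 16.
- Grädel, E. 1999. On the restraining power of guards. *Journal of Symbolic Logic* 64(4).
- Gurevich, Y. and Koryakov, I. 1972. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal* 13.
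- Harrison, A. and Lierler, Y. 2016. First-order modular logic programs and their conservative extensions. *TPLP* 16.
- Hodkinson, I. and Otto, M. 2003. Finite conformal hypergraph covers and Gaifman cliques in finite structures. *Bulletin of Symbolic Logic* 9(3).
- Hubička, J., Konečný, M. and Nešetřil, J. 2022. All those EPPA classes (strengthenings of the Herwig–Lascar theorem). *Transactions of the AMS* 375.
- Janhunen, T. and Oikarinen, E. 2007. Automated verification of weak equivalence within the SMODELS system. *TPLP* 7(6).
- Lee, J. and Lifschitz, V. 2003. Loop formulas for disjunctive logic programs. *ICLP*.
- Lierler, Y. 2019. Strong equivalence and program structure in arguing essential equivalence between logic programs. arXiv:1901.09127.
- Lifschitz, V., Pearce, D. and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2(4).
- Lifschitz, V. and Turner, H. 1994. Splitting a logic program. *ICLP*.
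- Lovász, L. 1967. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae* 18.
- Schrijver, A. 2009. Graph invariants in the spin model. *Journal of Combinatorial Theory B* 99.
- Van den Broeck, G., Meert, W. and Darwiche, A. 2014. Skolemization for weighted first-order model counting. *KR*.
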